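# How Many Parameters Should a Configurator Return? Tight Trade-offs Between Output Size and Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A configuration procedure need not commit to one parameter setting. Balcan, Sandholm, and Vitercik proposed learning a finite set of settings, to be used either as a shortlist for later tuning or as a portfolio. We ask how much training data is saved by returning $L$ settings instead of one. We give matching upper and lower bounds for both uses when performance is constant on convex pieces of the parameter space, as it is in their integer programming and clustering applications. A shortlist saves at most a constant factor until its size is exponential in the number $d$ of parameters. It then enters a regime where the sample complexity falls like $L^{-1/d}$. In contrast, a portfolio of just two settings improves the dependence on the accuracy from $1/\epsilon^2$ to nearly $1/\epsilon$, and a portfolio of size $L$ gains a further factor of $\ln L$.

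## 1 Introduction

The running time of a solver can change by orders of magnitude with its parameters. Data-driven configuration chooses these parameters using past problem instances, modeled as samples from an unknown distribution. Such instances are often scarce, so it matters how many are needed.

Most theory on this question concerns procedures that return one parameter vector. Uniform convergence bounds handle infinite parameter spaces [Gupta and Roughgarden, 2017; Balcan et al., 2017, 2018, 2021a]. Procedures that cap long runs search finite spaces efficiently [Kleinberg et al., 2017; Weisz et al., 2019]. Balcan, Sandholm, and Vitercik [2020] connected the two by learning an *$(\epsilon,\delta)$-optimal subset*. This is a finite set with a member whose expected loss is nearly optimal, once roughly the slowest $\delta$-fraction of runs is capped. They suggested passing the set to a second tuner or using it to build a portfolio.

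Their set can be enormous, and its size is a by-product of the analysis. We treat the size as a resource. A larger set commits to less, so it should take less data to learn. *How many samples are needed if the output may contain $L$ parameters?*

We answer this question for problems with $d$ parameters in which each instance divides the parameter space into at most $k$ convex pieces of constant loss. The answer depends on how the set is used. A subset is judged by its best member. A portfolio runs its members in parallel, so it is judged by the fastest member on each instance. Both compete with the best single parameter.

Our subset algorithm divides the parameter space into $L$ groups and keeps one empirical winner from each. When $L$ is large, the parameters in a group behave alike, so most of the sampling noise cancels when they are compared. Our portfolio algorithm starts with the empirical winner and its best complement. If sampling noise could have misled the first choice, the complement is useful enough to make up for the error. The remaining members are drawn by multiplicative weights, with a learning rate that grows with $L$.

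**Theorem 1.1 (Informal).** *The worst-case sample complexities are as follows.*

1. *For an $(\epsilon,\delta)$-optimal subset of any size $L\ge1$,*
$$\Theta\left(\frac{d}{\epsilon\delta}+\frac{d}{\epsilon^2\delta}\ln\left(1+\frac{k}{\delta L^{1/d}}\right)\right).$$
2. *For a portfolio of size $2\le L\le e^{1/\epsilon}$, when $k\ge1/\delta$,*
$$\Theta\left(\frac{d}{\epsilon\delta}\left(1+\frac{\ln(k/\epsilon)}{\ln L}\right)\right).$$

Thus a subset of size $(k/\delta)^{d/2}$ needs as many samples as a single parameter, up to a constant factor. For sizes between $(k/\delta)^d$ and $(k/(\epsilon\delta))^d$, the sample complexity $m$ obeys
$$m\cdot L^{1/d}=\Theta\left(\frac{dk}{\epsilon^2\delta^2}\right).$$
The upper bounds for $L=1$ and $L=\infty$ follow from known techniques, up to logarithms. The contribution here is the dependence on $L$. Section 7 gives a detailed comparison.

## 2 Problem definition

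We use the model of Balcan et al. [2020]. There is a parameter space $\mathcal P\subseteq\mathbb R^d$, an unknown distribution $\Gamma$ over a set $\Pi$ of instances, and a loss $\ell:\mathcal P\times\Pi\to\mathbb Z_{\ge0}$. For $j\sim\Gamma$ and $q\in(0,1)$, define
$$\mu(\rho,t)=\mathbb E\min\{\ell(\rho,j),t\},\qquad t_q(\rho)=\max\{t\in\mathbb Z:\Pr[\ell(\rho,j)\ge t]\ge q\}.$$
The $q$-capped expected loss is $R_q(\rho)=\mu(\rho,t_q(\rho))$, and the benchmark is $OPT=\inf_\rho R_{\delta/4}(\rho)$. For a finite set $\mathcal L\subseteq\mathcal P$, define $t_q(\mathcal L)$ and $R_q(\mathcal L)$ in the same way from the loss $\ell(\mathcal L,j)=\min_{\rho\in\mathcal L}\ell(\rho,j)$.

**Definition 2.1.** A finite set $\mathcal L$ is an *$(\epsilon,\delta)$-optimal subset* if $\min_{\rho\in\mathcal L}R_{\delta/2}(\rho)\le\sqrt{1+\epsilon}\cdot OPT$. It is an *$(\epsilon,\delta)$-optimal portfolio* if $R_{\delta/2}(\mathcal L)\le\sqrt{1+\epsilon}\cdot OPT$.

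The first notion is that of Balcan et al. [2020]. The second measures elapsed time when each member has its own processor. Every optimal subset is an optimal portfolio, and the notions coincide for singletons.

**Definition 2.2.** A problem is *$(d,k)$-convex* if each instance $j$ comes with a partition of $\mathcal P\subseteq\mathbb R^d$ into at most $k$ convex *pieces*, on each of which $\ell(\cdot,j)$ is constant. The pieces need not be open or closed.

The learner sees the pieces and losses of each instance it samples. Let $m_{\rm sub}(L)$ be the least $m$ with the following property. Every $(d,k)$-convex problem has a learner that, for every $\Gamma$, uses at most $m$ samples and returns an $(\epsilon,\delta)$-optimal subset of size at most $L$ with probability at least $2/3$. Define $m_{\rm port}(L)$ likewise for portfolios. The union of $O(\ln(1/\zeta))$ independent outputs succeeds with probability $1-\zeta$.

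Throughout, $\epsilon,\delta\in(0,1/8]$, $k\ge3$, and $\eta=\epsilon/20$. Asymptotic notation hides only absolute constants. We assume that the events we consider are measurable, which is automatic when $\Pi$ is countable.

**Caps.** We may replace $\ell$ by $\min\{\ell,\tau\}$ for any integer $\tau>3\,OPT/\delta$. Doing so cannot increase $OPT$. Since $R_{\delta/2}\ge(\delta/2)t_{\delta/2}$, a parameter or portfolio that meets the guarantee for the capped loss has $t_{\delta/2}<\tau$. It therefore meets the guarantee for the original loss. We treat the cap as given. One can be found by the doubling procedure of Balcan et al. [2020], at an additional cost that depends on neither $\epsilon$ nor $L$.

### 2.1 Example applications

**Tree search.** Suppose branch-and-bound branches on the variable maximizing $\sum_i\rho_i\,\mathtt{score}_i$, with ties broken by index and the rest of the algorithm fixed [Balcan et al., 2018]. The parameters that produce a given sequence of choices are described by strict and weak linear inequalities, so they form a convex set. With $n$ variables and tree size capped at $\tau$, the problem is $(d,n^\tau)$-convex.

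**Clustering.** When $d=1$, convex pieces are intervals. The linkage families that interpolate between minimum and maximum distances are $(1,O(n^8))$-convex on $n$ points [Balcan et al., 2017].

## 3 Data-dependent cells, centers, and cutoffs

Both algorithms use the three lemmas in this section, which we prove in Appendix B. A *cell* of a sample is a nonempty intersection of one piece from each sampled instance. We measure distance between parameters by the pseudometric
$$\Delta(\rho,\rho')=\Pr[\ell(\rho,j)\ne\ell(\rho',j)].$$
Fix a parameter $\rho^*$ with $R_{\delta/4}(\rho^*)\le(1+\eta)OPT$. One exists even if $OPT=0$, since every nonzero value of $R_{\delta/4}$ is at least $\delta/4$.

**Lemma 3.1.** *A sample of $s\ge d$ instances has at most $(eks/d)^d$ cells.*

**Lemma 3.2.** *There is a rule assigning to each nonempty convex set one of its points, called its center, with the following property. For $\gamma\in(0,1]$ and a sample of size $s$, the center of the cell containing $\rho^*$ is within distance $\gamma$ of $\rho^*$, except with probability $\exp(6d-\gamma s/4)$.*

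Call an integer $t$ a *valid cutoff* for $\rho$ if $t_{\delta/2}(\rho)\le t\le t_{\delta/4}(\rho)$. In that case,
$$\max\{R_{\delta/2}(\rho),\ \delta t/4\}\le\mu(\rho,t)\le R_{\delta/4}(\rho).\tag{1}$$
Consequently, if $t$ is valid for $\rho^*$ and $\Delta(\rho,\rho^*)\le\eta\delta/4$, then
$$\mu(\rho,t)\le\mu(\rho^*,t)+\eta\delta t/4\le(1+\eta)^2\,OPT.\tag{2}$$

**Lemma 3.3.** *Fix $\rho$, and let $\hat t(\rho)$ be $t_{3\delta/8}(\rho)$ computed under the empirical distribution of $s$ samples. Except with probability $2e^{-\delta s/240}$, this cutoff is valid for every parameter within distance $\delta/16$ of $\rho$.*

## 4 First main result: Algorithm for learning small optimal subsets

Let $\gamma^*=280k/L^{1/d}$, and let $\gamma_0$ be the point of $[\epsilon\delta/200,\ \delta/200]$ closest to $\gamma^*$. Set
$$\gamma_i=2^{-i}\gamma_0,\qquad s_i=\lceil50d\,4^i/\gamma_0\rceil,\qquad J=\min\{i\ge0:\gamma_i\le\eta\delta/4\}.$$
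Below, $C$ is a sufficiently large absolute constant.

**Algorithm 1: Learning an optimal subset of size $L$.**

1. Draw $s_J$ instances. Form a forest whose level-$i$ nodes, for $0\le i\le J$, are the cells of the first $s_i$ instances. The parent of a cell is the cell one level up that contains it. Let $\rho_u$ be the center of node $u$, and let $N_i$ be the number of level-$i$ nodes.
2. Set $M_i=\lceil2^{i+1}N_i/L\rceil$. List the leaves in depth-first order. For each $i$, cut this list after the leaves below every $M_i$-th node of level $i$. Call the resulting segments *groups*.
3. Set $x_i=\ln(100\cdot2^iM_i)$. Draw fresh samples $S'$ and $S''$, each of size
$$m_1=\left\lceil C\left(\frac{\big(\sum_{i=1}^J\sqrt{\gamma_ix_i}\big)^2}{\eta^2\delta^2}+\frac{x_0}{\delta}+\frac{x_0\mathbf 1\{M_0>1\}}{\eta^2\delta}\right)\right\rceil.$$
4. Delete a node of level $i\ge1$, with its descendants, if its center and its parent's center have different losses on more than a $6\gamma_i$-fraction of $S'$.
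5. For each root $v$, compute $\hat t(\rho_v)$ on $S'$. Give every node $u$ in its tree the cutoff $t_u=\hat t(\rho_v)$. Let $\hat\mu_u$ be the average of $\min\{\ell(\rho_u,j),t_u\}$ over $S''$.
6. From each group with a surviving leaf, output the center of a surviving leaf that minimizes $\hat\mu_u$.

**High-level description.** The forest describes the parameter space at finer and finer resolutions. Step 2 shares out the nodes of every level among the groups at once. Only the group containing $\rho^*$ has to choose well, so the union bound at level $i$ involves $M_i$ nodes instead of $N_i$. When $M_0=1$, the leaves of that group share a root, and the error in estimating the root's loss cancels entirely.

**Algorithm analysis.**

**Theorem 4.1.** *For every $L\ge1$, with $z=k/(\delta L^{1/d})$,*
$$m_{\rm sub}(L)=\Theta\left(\frac d{\epsilon\delta}+\frac{d\ln(1+z)}{\epsilon^2\delta}\right).$$

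*Proof.* Lemma 4.2 bounds the output size and sample size of Algorithm 1. Lemmas 4.4 and 4.5 prove its correctness. Lemmas 6.1 and 6.3 give the lower bound. ∎

**Lemma 4.2.** *There are at most $L$ groups, and the leaves of each group lie below at most $M_i$ nodes of level $i$. The number of samples is within the bound of Theorem 4.1.*

*Proof.* Level $i$ makes $\lceil N_i/M_i\rceil-1<L2^{-i-1}$ interior cuts. There are thus fewer than $L$ cuts in total. The bound of $M_i$ holds by construction.

Lemma 3.1 gives $N_i\le(140k4^i/\gamma_0)^d$, so $M_i\le\lceil2^i(4^i\gamma^*/\gamma_0)^d\rceil$. Let $\lambda=\max\{0,\ln(\gamma^*/\gamma_0)\}$. Then $x_i=O(d(i+1+\lambda))$, and hence
$$\Big(\sum_{i=1}^J\sqrt{\gamma_ix_i}\Big)^2=O(d\gamma_0(1+\lambda)).$$
We have $M_0>1$ only if $\gamma^*>\gamma_0$, in which case $\gamma_0=\delta/200$. Also $2^J=O(\gamma_0/(\epsilon\delta))$. Therefore
$$s_J+2m_1=O\left(\frac{d\gamma_0(1+\lambda)}{\epsilon^2\delta^2}\right).$$
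Finally, $\gamma^*=280\delta z$. Whether $\gamma^*$ lies below, inside, or above the interval defining $\gamma_0$, we have $\gamma_0(1+\lambda)=O(\delta(\epsilon+\ln(1+z)))$. ∎

Let $u_0^*,\dots,u_J^*$ be the nodes containing $\rho^*$. Call a node *relevant* if it is a leaf in the group of $u_J^*$ or an ancestor of such a leaf. Write $\mu_u=\mu(\rho_u,t_u)$ and $\xi_u=\hat\mu_u-\mu_u$.

**Definition 4.3.** A run is *typical* if the following conditions hold.

- (a) For every $i$, the center of $u_i^*$ is within $\gamma_i$ of $\rho^*$.
- (b) No $u_i^*$ is deleted. Every surviving relevant node $u$ of level $i\ge1$, with parent $u'$, has $\Delta(\rho_u,\rho_{u'})\le12\gamma_i$.
- (c) For each relevant root $v$, the cutoff $t_v$ is valid for all parameters within $\delta/16$ of $\rho_v$.
- (d) For $u,u'$ as in (b), $|\xi_u-\xi_{u'}|\le7t_u\sqrt{\gamma_ix_i/m_1}$.
- (e) If $M_0>1$, every relevant root $v$ has $|\xi_v|\le\eta\mu_v/2$.

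**Lemma 4.4.** *A run is typical with probability at least $0.9$.*

*Proof.* By Lemma 3.2, (a) fails with probability at most $\sum_i\exp(6d-12.5\cdot2^id)<0.01$. Condition on a forest satisfying (a). This fixes the relevant nodes. For $1\le i\le J$ we have $\gamma_i>\eta\delta/8$, so $m_1\gamma_i\ge Cx_i/64\ge x_i$.

The center of $u_i^*$ is within $3\gamma_i$ of its parent's center. By the Chernoff bounds (Appendix A), it fails the test of Step 4 with probability at most $e^{-m_1\gamma_i}\le e^{-x_i}$. A node farther than $12\gamma_i$ from its parent passes the test with probability at most $e^{-x_i}$. By Lemma 3.3, a root violates (c) with probability at most $2e^{-x_0}$.

Now condition on a sample $S'$ satisfying (b) and (c). For $u,u'$ as in (b), the difference of their capped losses has absolute value at most $t_u$ and second moment at most $12\gamma_it_u^2$. By Bernstein's inequality, except with probability $2e^{-x_i}$,
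$$|\xi_u-\xi_{u'}|\le t_u\left(\sqrt{\frac{24\gamma_ix_i}{m_1}}+\frac{4x_i}{3m_1}\right)\le7t_u\sqrt{\frac{\gamma_ix_i}{m_1}}.$$
For (e), inequality (1) gives $\mu_v\ge\delta t_v/4$. When $M_0>1$, a root therefore violates (e) with probability at most $2e^{-\eta^2\delta m_1/48}\le2e^{-x_0}$.

Each relevant node of level $i$ contributes at most $4e^{-x_i}$ to the failure probability. These contributions total at most $\sum_i4M_ie^{-x_i}\le0.08$. ∎

**Lemma 4.5.** *A typical run returns an $(\epsilon,\delta)$-optimal subset.*

*Proof.* Let $u$ be a surviving relevant leaf with root $v$. By (b), $\Delta(\rho_u,\rho_v)\le12\gamma_0<\delta/16$. By (c), $t_u$ is valid for $\rho_u$, so $\mu_u\ge\delta t_u/4$. Summing (d) along the path from $v$ to $u$ gives
$$|\xi_u-\xi_v|\le7t_u\eta\delta/\sqrt C\le\eta\mu_u.$$

If $M_0=1$, let $\xi$ be the error $\xi_v$ of the unique relevant root. Otherwise let $\xi=0$. In the latter case $\mu_v\le\mu_u+\delta t_u/16\le2\mu_u$, so (e) gives $|\xi_v|\le\eta\mu_u$. In both cases, every surviving relevant leaf satisfies
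$$|\hat\mu_u-\mu_u-\xi|\le2\eta\mu_u.$$

The leaf $u_J^*$ survives, so the winner $\hat u$ of its group has $(1-2\eta)\mu_{\hat u}\le(1+2\eta)\mu_{u_J^*}$. By (a) and (c), the cutoff of $u_J^*$ is valid for $\rho^*$. Its center is within $\gamma_J\le\eta\delta/4$ of $\rho^*$. Applying (1) and (2),
$$R_{\delta/2}(\rho_{\hat u})\le\mu_{\hat u}\le\frac{(1+2\eta)(1+\eta)^2}{1-2\eta}\,OPT\le e^{\epsilon/3}\,OPT\le\sqrt{1+\epsilon}\cdot OPT.\qquad∎$$

## 5 Second main result: Algorithm for learning small portfolios

We first work with a finite class $\mathcal F$ of at most $N$ functions $\Pi\to[0,1]$, where $N\ge2$. Let $f^*$ minimize $\mathbb Ef$. The *excess* of a set $\mathcal L\subseteq\mathcal F$ is $\mathbb E\min_{f\in\mathcal L}f-\mathbb Ef^*$, which may be negative. We write $x_+=\max\{x,0\}$ and use $\hat{\mathbb E}$ for sample averages.

**Algorithm 2: Learning a portfolio of size $L\ge2$ from a finite class.**

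1. Draw $m$ instances. Let $f_1$ minimize $\hat{\mathbb E}f$, and let $f_2$ maximize $\hat{\mathbb E}(f_1-f)_+$.
2. Set $r=\lfloor(L-2)/100\rfloor$. If $r=0$, return $\{f_1,f_2\}$.
3. Set $\mathcal L=\{f_1\}$ and give each $f\in\mathcal F$ weight $1$. Repeat $T=m+r$ times:
   - With probability $p=r/T$, add to $\mathcal L$ a function drawn in proportion to the weights.
   - Otherwise, draw a fresh instance $j$ and multiply the weight of each $f$ by $1+r\,g(f,j)$, where $g(f,j)=\big(\min_{f'\in\mathcal L}f'(j)-f(j)\big)_+$.
4. Return $\mathcal L\cup\{f_2\}$. If Step 3 would exceed $100r$ additions or $100m$ samples, stop and return $\{f_1,f_2\}$ instead.

**High-level description.** The analysis turns on $A=\max_f\mathbb E(f_1-f)_+$, the most that one function can improve on $f_1$. If $A$ is large, the pair $\{f_1,f_2\}$ already does at least as well as $f^*$. If $A$ is small, the weights can be updated very aggressively. The total weight grows quickly only when a random draw would improve the portfolio, and once the improvements add up to $A$, the portfolio is at least as good as $f^*$.

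**Algorithm analysis.**

**Theorem 5.1.** *For every $L\ge2$,*
$$m_{\rm port}(L)=O\left(\frac d{\epsilon\delta}+\frac d\delta\left(1+\frac1{\epsilon\ln L}\right)\ln\frac k{\epsilon\delta}\right)$$
*and*
$$m_{\rm port}(L)=\Omega\left(\frac d{\epsilon\delta}\left(1+\frac{\ln(k/\epsilon)}{\ln L}\right)\right).$$
*The bounds match when $L\le e^{1/\epsilon}$ and $k\ge1/\delta$.*

The upper bound rests on the next two lemmas. Let $a=\ln(200N^2)/m$.

**Lemma 5.2.** *With probability at least $0.99$, the excess of $\{f_1,f_2\}$ is at most $8\sqrt{aA}-A$. This quantity is at most $16a$, and it is at most $0$ if $A\ge64a$.*

*Proof.* We use the square-root bound of Appendix A. With probability at least $0.99$, all functions $h=(f-f')_+$ with $f,f'\in\mathcal F$ satisfy $|(\hat{\mathbb E}h)^{1/2}-(\mathbb Eh)^{1/2}|\le\sqrt a$. If two of them have $\hat{\mathbb E}h'\ge\hat{\mathbb E}h$, then $\sqrt{\mathbb Eh'}\ge\sqrt{\mathbb Eh}-2\sqrt a$, and so
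$$\mathbb Eh'\ge\mathbb Eh-4\sqrt{a\,\mathbb Eh}.\tag{3}$$
(If $\sqrt{\mathbb Eh}<2\sqrt a$, the right side is not positive and (3) is trivial.)

Since $f_1$ is the empirical minimizer, (3) applies to $h=(f_1-f^*)_+$ and $h'=(f^*-f_1)_+$. It gives $\mathbb Ef_1-\mathbb Ef^*=\mathbb Eh-\mathbb Eh'\le4\sqrt{aA}$. By the choice of $f_2$, (3) also gives $\mathbb E(f_1-f_2)_+\ge A-4\sqrt{aA}$. The lemma follows from $\min\{f_1,f_2\}=f_1-(f_1-f_2)_+$. ∎

**Lemma 5.3.** *Fix $f_1$ and run Step 3 to completion. The excess $X$ of the final set satisfies*
$$\mathbb E[X_+]\le\frac{\ln N+2mA}{m\ln(1+r)}.$$

*Proof.* After $i$ iterations, let $\mathcal L_i$ be the current set, $g_i$ the corresponding gain function, and $\pi_i$ the normalized weights. Define
$$V_i=\mathbb E_j\Big[f_1(j)-\min_{f\in\mathcal L_i}f(j)\Big],\qquad U_i=\mathbb E_j\,g_i(f^*,j),\qquad G_i=\sum_f\pi_i(f)\,\mathbb E_j\,g_i(f,j).$$
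The sets only grow, so for every $i$ we have $X\le U_i$ and $X\le A-V_i$. Let $\sigma$ be the first $i\le T$ with $V_i\ge A$, or $T$ if there is none.

One iteration increases $V_i$ by at most $A$, so $V_\sigma\le2A$. The conditional expected increase is exactly $pG_i$. Hence
$$p\,\mathbb E\sum_{i<\sigma}G_i=\mathbb EV_\sigma\le2A.\tag{4}$$

Next consider $\Phi_i=-\ln\pi_i(f^*)$, which is nonnegative and starts at most at $\ln N$. For $x\in[0,1]$ we have $x\ln(1+r)\le\ln(1+rx)\le rx$. Therefore the conditional expected increase of $\Phi_i$ is at most
$$(1-p)\big(rG_i-\ln(1+r)\,U_i\big).$$
Summing over $i<\sigma$ and applying (4),
$$(1-p)\ln(1+r)\,\mathbb E\sum_{i<\sigma}U_i\le\ln N+\frac{(1-p)r}{p}\cdot2A=\ln N+2mA.$$
If $X>0$, then $\sigma=T$ and $\sum_{i<\sigma}U_i\ge TX$. Since $(1-p)T=m$, the lemma follows. ∎

**Corollary 5.4.** *Algorithm 2 uses at most $101m$ samples and returns at most $L$ functions. With probability at least $0.96$, their excess is $O\left(\frac{\ln N}{m\ln L}\right)$.*

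*Proof.* If $r=0$ or $A\ge64a$, Lemma 5.2 suffices. Otherwise $mA=O(\ln N)$ and $\ln(1+r)=\Omega(\ln L)$. We then apply Lemma 5.3 and Markov's inequality with failure probability $0.01$. The numbers of additions and samples in Step 3 have means $r$ and $m$, so each limit in Step 4 is exceeded with probability at most $0.01$. ∎

*Proof of Theorem 5.1.* The lower bound follows from Lemmas 6.1 and 6.4. For the upper bound we reduce to a finite class in three steps, each of which fails with probability at most $0.01$.

First, let $\gamma=\eta\delta/4$ and take the centers of the cells of $\lceil50d/\gamma\rceil$ samples. By Lemmas 3.1 and 3.2, there are at most $N=(140k/\gamma)^d$ centers, and one is within $\gamma$ of $\rho^*$.

Second, use $O(\ln N/\delta)$ samples to compute cutoffs $\hat t(\rho)$ satisfying Lemma 3.3 for all centers. Let $f_\rho=\min\{\ell(\rho,\cdot),\hat t(\rho)\}$, and let $\bar\mu$ be the least value of $\mathbb Ef_\rho$ over the centers. By (2), $\bar\mu\le(1+\eta)^2OPT$.

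Third, estimate every $\mathbb Ef_\rho$ within a factor of two. Since $\mathbb Ef_\rho\ge\delta\hat t(\rho)/4$, this takes $O(\ln N/\delta)$ samples. Let $B$ be $8/\delta$ times the least estimate, so that $4\bar\mu/\delta\le B\le16\bar\mu/\delta$. Discard the centers with $\hat t(\rho)>B$. By (1), a center attaining $\bar\mu$ is kept. If $B=0$, return any remaining center, which has $R_{\delta/2}=0$.

Otherwise, apply Corollary 5.4 to the remaining functions $f_\rho/B$ with target excess $\eta\delta/16$. This uses $O(1+\ln N/(\epsilon\delta\ln L))$ samples and yields a set $\mathcal L$ with $\mathbb E\min_{\rho\in\mathcal L}f_\rho\le(1+\eta)\bar\mu$. Each member satisfies $t_{\delta/2}(\mathcal L)\le t_{\delta/2}(\rho)\le\hat t(\rho)$. Therefore
$$R_{\delta/2}(\mathcal L)\le\mathbb E\min_{\rho\in\mathcal L}f_\rho\le(1+\eta)^3\,OPT\le\sqrt{1+\epsilon}\cdot OPT.\qquad∎$$

## 6 Matching lower bounds

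All losses in this section are $0$ or $1$. Let $P(\rho)$ and $P(\mathcal L)$ denote the probability of loss $1$. Then $OPT\le P(\rho)$ for every $\rho$, and $R_{\delta/2}=P$ whenever $P\ge\delta/2$. We begin with the term that does not involve $L$.

**Lemma 6.1.** *For every $L$, $m_{\rm sub}(L)\ge m_{\rm port}(L)>d/(16\epsilon\delta)$.*

*Proof.* Let $\mathcal P=[0,1]^d$ and choose $\theta\in\mathcal P$ uniformly. With probability $1-\delta$, an instance has loss $0$ everywhere. With probability $\delta(1-2\epsilon)$, it has loss $1$ everywhere. Otherwise it picks a uniform coordinate $i$ and has loss $\mathbf 1\{\rho_i\ne\theta_i\}$, which takes three convex pieces.

With at most $d/(16\epsilon\delta)$ samples, Markov's inequality shows that at least half the coordinates are unseen with probability at least $3/4$. Almost surely, no output point matches $\theta$ in an unseen coordinate. Then $P(\mathcal L)\ge\delta(1-\epsilon)>\sqrt{1+\epsilon}\,P(\theta)$. ∎

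**Hiding a parameter among stripes.** For the remaining bounds, let $\kappa=\lfloor(k-1)/2\rfloor$ and $K=\kappa/4\ge k/16$. Let $\mathcal P$ be the Euclidean ball of radius $K/3$ about the origin. A *stripe instance* is a pair $(w,b)$ with $w\in\mathbb R^d$ and $b\in\mathbb R/\mathbb Z$. The vector $w$ will always be standard Gaussian.

Write $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer. For distinct $\rho,\theta\in\mathcal P$ and $\beta\le1/2$,
$$\Pr\big[|\langle w,\rho\rangle|>K\big]\le\frac19,\qquad\Pr\big[\|\langle w,\rho-\theta\rangle\|_{\mathbb T}\le\beta\big]\le2\beta+\frac{\beta}{\|\rho-\theta\|_2}.\tag{5}$$
The first bound is Chebyshev's inequality. The second holds because a unimodal density $\varphi$ satisfies $\sum_{i\in\mathbb Z}\varphi(x+i)\le1+\max\varphi$.

We use the following standard form of Fano's inequality.

**Lemma 6.2.** *Suppose $\mathrm{KL}(\Gamma_\theta\|\bar\Gamma)\le\chi$ for all $\theta\in\mathcal P$. Suppose that for every $\theta$, a learner given $m$ samples from $\Gamma_\theta$ outputs at most $L$ points, one of which is within Euclidean distance $\varrho$ of $\theta$ with probability at least $2/3$. Then*
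$$m\chi\ge\frac23\ln\frac{(k/(48\varrho))^d}{L}-\ln2.$$

*Proof.* Draw $\theta$ uniformly from $\mathcal P$. If the samples came from $\bar\Gamma$, the output would be independent of $\theta$. It would then succeed with probability $q\le L(3\varrho/K)^d\le L(48\varrho/k)^d$. Let $p\ge2/3$ be the actual success probability. By data processing, $m\chi\ge\mathrm{kl}(p\|q)\ge p\ln(1/q)-\ln2$. ∎

**Lemma 6.3.** *With $z=k/(\delta L^{1/d})$, we have $m_{\rm sub}(L)=\Omega\big(d\ln(1+z)/(\epsilon^2\delta)\big)$.*

*Proof.* If $z<3000\epsilon$, this follows from Lemma 6.1. Otherwise let
$$\gamma=\delta\min\{1/8,\ z/3000\},\qquad\alpha=\epsilon\delta/\gamma\le1.$$

*The problem.* Let $y(\rho)$ be $\langle w,\rho\rangle$ clipped to $[-K,K]$. Call $y(\rho)+b\in\mathbb R/\mathbb Z$ the *phase* of $\rho$. The loss is $1$ exactly when the phase lies in $[0,\delta)$. The interval $[-K,K]$ has length less than $\kappa$, so the phase meets each endpoint of this arc for at most $\kappa$ values of $y$. The loss is therefore constant on at most $2\kappa+1\le k$ intervals of $y$, whose preimages in $\mathcal P$ are convex.

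*The distributions.* Under $\bar\Gamma$, $b$ is uniform and independent of $w$. Under $\Gamma_\theta$, choose $b$ so that the phase of $\theta$ is independent of $w$ and has density $1+\Psi'$, where
$$\Psi(x)=\alpha\,(\gamma-\|x\|_{\mathbb T})_+.$$
This moves mass $\epsilon\delta$ from $[0,\gamma)$ to $[-\gamma,0)$. Bounding KL divergence by $\chi^2$ divergence gives $\mathrm{KL}(\Gamma_\theta\|\bar\Gamma)\le2\gamma\alpha^2=2\epsilon^2\delta^2/\gamma$.

*Only parameters near $\theta$ are good.* Given $w$, let $D=y(\theta)-y(\rho)$. The parameter $\rho$ has loss $1$ exactly when the phase of $\theta$ lies in $[D,D+\delta)$. Hence
$$P(\rho)=\delta+\mathbb E[\Psi(D+\delta)-\Psi(D)].$$
In particular, $P(\theta)=\delta(1-\epsilon)$. If $\|\rho-\theta\|_2\ge8\gamma$, then (5) gives
$$\Pr\big[\|D\|_{\mathbb T}\le\gamma\big]\le\tfrac29+2\gamma+\tfrac18<\tfrac12.$$
Since $0\le\Psi\le\epsilon\delta$, such a parameter has $P(\rho)\ge\delta(1-\epsilon/2)>\sqrt{1+\epsilon}\,P(\theta)$.

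An optimal subset must therefore contain a point within $8\gamma$ of $\theta$. By Lemma 6.2,
$$\frac{2m\epsilon^2\delta^2}{\gamma}\ge\frac{2d}3\ln\frac{\delta z}{384\gamma}-\ln2\ge\frac d4\ln\max\left\{\frac z{48},\,e^2\right\}.$$
Substituting the value of $\gamma$ proves the lemma. ∎

**Lemma 6.4.** *For $L\ge2$, we have $m_{\rm port}(L)=\Omega\big(d\ln(k/\epsilon)/(\epsilon\delta\ln L)\big)$.*

*Proof.* This time the stripes are where the loss is low, and they are too thin for $L$ parameters to hit often by chance. Let $\beta=\epsilon/(100L)$. A stripe instance has loss $0$ if $|\langle w,\rho\rangle|\le K$ and $\langle w,\rho\rangle+b\in[0,\beta)$ modulo $1$. Otherwise it has loss $1$. Since $2K+\beta<\kappa$, at most $\kappa$ slabs have loss $0$, so there are at most $k$ convex pieces.

Each distribution below gives an all-zero instance with probability $1-\delta$ and a stripe instance otherwise. Under $\bar\Gamma$, $b$ is uniform. Under $\Gamma_\theta$, a stripe instance is *planted* with probability $\epsilon$, meaning that $\langle w,\theta\rangle+b$ is uniform in $[0,\beta)$. Otherwise $b$ is uniform.

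The likelihood ratio of $\Gamma_\theta$ to $\bar\Gamma$ is at most $1+\epsilon/\beta\le101L$. It exceeds $1$ only on an event of $\Gamma_\theta$-probability at most $\delta(\epsilon+\beta)$. Hence $\mathrm{KL}(\Gamma_\theta\|\bar\Gamma)\le2\epsilon\delta\ln(101L)$.

By (5), $P(\theta)\le\delta(1-8\epsilon/9)$. Suppose every member of $\mathcal L$ is at Euclidean distance at least $\epsilon/10$ from $\theta$. On a planted instance, a member $\rho$ can have loss $0$ only if $\|\langle w,\rho-\theta\rangle\|_{\mathbb T}\le\beta$. On a stripe instance, some member therefore has loss $0$ with probability at most
$$L\beta+\epsilon L\,(2\beta+10\beta/\epsilon)\le\epsilon/8.$$
Then $P(\mathcal L)\ge\delta(1-\epsilon/8)>\sqrt{1+\epsilon}\,P(\theta)$, so $\mathcal L$ is not an optimal portfolio.

Lemma 6.2 with $\varrho=\epsilon/10$ now yields
$$m\ge\frac{d\ln(k/\epsilon)}{3\epsilon\delta\ln(101L)}-O\left(\frac d{\epsilon\delta}\right).$$
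By Lemma 6.1 the subtracted term is $O(m)$, which proves the lemma. ∎

## 7 Comparison to prior research

**Frugal training.** The algorithm of Balcan et al. [2020] draws at least on the order of $d\ln N/(\epsilon\delta)^2$ instances per round, where $N$ is the number of cells it observes. It may return a parameter from every cell. For convex pieces, Theorem 4.1 returns a single parameter from $O(d\ln(k/\delta)/(\epsilon^2\delta))$ instances and determines what each larger output saves. Their algorithm also finds its own cap and adapts to the observed number of cells, whereas we take the cap and $k$ as given.

Their algorithm does not need convexity, and our upper bounds need it only to avoid logarithms. Suppose just that the conclusion of Lemma 3.1 holds. For $s\ge8/\gamma$, the double-sampling bound of Blumer et al. [1989] shows that every point in the cell of $\rho^*$ is within $\gamma$ of $\rho^*$, except with probability $2(2eks/d)^d2^{-\gamma s/2}$. We may thus use arbitrary points as centers if we enlarge the samples that define the cells by a factor $\Lambda=O(\ln(k/(\epsilon\delta)))$ and replace $k$ by $\Lambda k$. Both upper bounds then hold up to a factor $O(\Lambda^2)$.

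**Uniform convergence and covers.** Pseudo-dimension bounds [Balcan et al., 2021a; Nguyen and Nguyen, 2026] and relative approximations [Li et al., 2001] address the case $L=1$. At the other extreme, Hopkins et al. [2022] build a finite cover by running a realizable learner on every behavior seen in a sample, with no budget on its size. Lemma 3.2 supplies such a learner for convex pieces. It adapts compression arguments of Calafiore and Campi [2005] and Daniely and Shalev-Shwartz [2014], together with the block argument of Bousquet et al. [2020].

We know of no earlier bound for the sizes in between. Algorithm 1 combines chaining [Dudley, 1967] with a cutting step reminiscent of the spanning paths of Chazelle and Welzl [1989]. The stripe distributions resemble continuous LWE [Bruna et al., 2021], though our argument is information-theoretic.

**Portfolios and lists.** Adding the best complement to a portfolio is the idea behind Hydra [Xu et al., 2010]. Balcan et al. [2021b] prove uniform convergence over portfolios, with bounds that grow with portfolio size. Our benchmark is a single parameter, so larger portfolios make learning easier.

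Two results are closest to Section 5. Bhaskara et al. [2023] obtain regret $O(\ln N)$ for an online learner charged the smaller loss of two experts. This gives the rate of Lemma 5.2 in expectation. It does not directly bound the failure probability, because the excess can be negative. The two-step form of Lemma 5.2 follows the pattern of Audibert [2007] and Bousquet and Zhivotovskiy [2021].

Cohen et al. [2025] grow a list by multiplicative weights, rewarding a hypothesis only where the current list fails. Step 3 of Algorithm 2 builds on this idea. Their list gains one member per sample and achieves a stronger, pointwise coverage guarantee at rate $\ln N/m$. Corollary 5.4 allows every size $L\ge2$ and improves the rate for the excess by a factor of $\ln L$, which Lemma 6.4 shows is the right gain.

List PAC learning [Charikar and Pabbaraju, 2023; Pabbaraju, 2026; Li et al., 2026] is a different problem. There the learner outputs a list of labels at each test point, and these need not come from $L$ fixed hypotheses.

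## 8 Conclusion

We determined how the sample complexity of learning an $(\epsilon,\delta)$-optimal subset depends on its size, for every size. We did the same for portfolios of size at most $e^{1/\epsilon}$ when $k\ge1/\delta$. In the worst case, postponing the choice of a parameter saves data only if exponentially many candidates are kept, whereas a second processor saves nearly a factor of $1/\epsilon$.

The portfolio bounds are not known to be tight outside that range. Our lower bounds also range over all problems with convex pieces, and it remains open whether a particular branching rule or linkage family admits a better trade-off.

## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- M.-F. Balcan, V. Nagarajan, E. Vitercik, and C. White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. *COLT*, 2017.
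- M.-F. Balcan, T. Dick, T. Sandholm, and E. Vitercik. Learning to branch. *ICML*, 2018.
- M.-F. Balcan, T. Sandholm, and E. Vitercik. Learning to optimize computational resources: Frugal training with generalization guarantees. *AAAI*, 2020. arXiv:1905.10819.
- M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021a.
- M.-F. Balcan, T. Sandholm, and E. Vitercik. Generalization in portfolio-based algorithm selection. *AAAI*, 2021b.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
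- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.
- G. Calafiore and M. Campi. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 2005.
- M. Charikar and C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.
- B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.
- A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.
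- R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.
- M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- M. Katchalski. The dimension of intersections of convex sets. *Israel Journal of Mathematics*, 1971.
- R. Kleinberg, K. Leyton-Brown, and B. Lucier. Efficiency through procrastination. *IJCAI*, 2017.
- X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.
- Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- G. Weisz, A. György, and C. Szepesvári. CapsAndRuns: An improved method for approximately optimal algorithm configuration. *ICML*, 2019.
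- L. Xu, H. Hoos, and K. Leyton-Brown. Hydra: Automatically configuring algorithms for portfolio-based selection. *AAAI*, 2010.

## A Review of standard tools

Let $\hat\mu$ be the average of $m$ independent copies of a random variable $Z$ with mean $\mu$.

**Chernoff bounds.** If $Z\in[0,1]$, $0<\alpha\le1$, and $\mu_{\rm lo}\le\mu\le\mu_{\rm hi}$, then
$$\Pr[\hat\mu\ge(1+\alpha)\mu_{\rm hi}]\le e^{-\alpha^2m\mu_{\rm hi}/3},\qquad\Pr[\hat\mu\le(1-\alpha)\mu_{\rm lo}]\le e^{-\alpha^2m\mu_{\rm lo}/2}.$$

**Square-root bound.** If $Z\in[0,1]$, then $\Pr[|\sqrt{\hat\mu}-\sqrt\mu|>\sqrt a]\le2e^{-ma}$. This follows from Hoeffding's relative-entropy bound and the inequality $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

**Bernstein's inequality.** If $|Z|\le t$, then except with probability $2e^{-x}$,
$$|\hat\mu-\mu|\le\sqrt{2x\,\mathbb E[Z^2]/m}+4tx/(3m).$$

**Helly's theorem.** If a finite family of convex sets in $\mathbb R^d$ has empty intersection, so does some subfamily of size at most $d+1$.

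**Katchalski's theorem [1971].** Let $1\le i\le d$. If every subfamily of at most $2d$ members of a finite family of convex sets in $\mathbb R^d$ has an intersection of dimension at least $i$, so does the whole family.

## B Proofs from Section 3

*Proof of Lemma 3.1.* Choose a point in each cell. Shrink each piece to the convex hull of the chosen points it contains. For a given cell, the $s$ shrunken pieces have a nonempty compact intersection inside that cell. Let $x$ be its lexicographically least point.

The points lexicographically smaller than $x$ form a convex set that misses this intersection. By Helly's theorem, it also misses the intersection of some $d$ of the shrunken pieces. Thus $x$ is determined by a choice of $d$ instances and one piece from each. Distinct cells give distinct points $x$, so there are at most $\binom sdk^d\le(eks/d)^d$ cells. ∎

*Proof of Lemma 3.2.* Let $Q$ be a nonempty convex set with affine hull $H$. Let $B_H(x,r)$ denote the open ball in $H$, and define
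$$Z_H(Q)=\{(x,r)\in H\times(0,1]:B_H(x,r)\subseteq Q\}.$$
This set is nonempty, convex, and closed in $H\times(0,1]$. On that domain, the function $\phi(x,r)=\ln r-\|x\|_2^2$ is strictly concave and has compact superlevel sets. It therefore has a unique maximizer $(x,r)$ on $Z_H(Q)$, with value $\phi^*$. Define the center of $Q$ to be $x$.

We claim that if $Q=\bigcap_bQ_b$ for finitely many convex sets $Q_b$, then at most $h=3d+1$ of them already have an intersection with the same center. By Katchalski's theorem, some subfamily of size at most $2d$ has an intersection with affine hull $H$. Next, the sets $Z_H(Q_b)$ and the convex set $\{\phi>\phi^*\}$ have no common point, and they lie in a space of dimension at most $d+1$. By Helly's theorem, at most $d+1$ of the sets $Z_H(Q_b)$ already exclude $\{\phi>\phi^*\}$. The union of these two subfamilies gives the same affine hull and the same maximizer, which proves the claim.

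If $s<2h$, the probability bound in the lemma is trivial. Otherwise, split the sample into $2h$ blocks, each of size at least $s/(4h)$. Let $Q_b$ be the intersection of the pieces containing $\rho^*$ over block $b$. For a nonempty set $I$ of at most $h$ blocks, let $c_I$ be the center of $\bigcap_{b\in I}Q_b$.

At least $s/4$ instances lie outside the blocks in $I$, and they are independent of $c_I$. If $\Delta(c_I,\rho^*)>\gamma$, then $c_I$ lies in every $Q_b$ with probability at most $e^{-\gamma s/4}$. By the claim, the center of the cell of $\rho^*$ equals some $c_I$, and it lies in every $Q_b$. A union bound over $I$ gives failure probability at most $4^he^{-\gamma s/4}\le\exp(6d-\gamma s/4)$. ∎

*Proof of Lemma 3.3.* The event $\ell(\rho,j)\ge t_{7\delta/16}(\rho)$ has probability at least $7\delta/16$. The event $\ell(\rho,j)\ge t_{5\delta/16}(\rho)+1$ has probability less than $5\delta/16$. By the Chernoff bounds, except with probability $2e^{-\delta s/240}$, the first event has empirical frequency at least $3\delta/8$ and the second has empirical frequency below $3\delta/8$.

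In that case $t_{7\delta/16}(\rho)\le\hat t(\rho)\le t_{5\delta/16}(\rho)$. If $\Delta(\rho,\rho')\le\delta/16$, it follows that
$$\Pr[\ell(\rho',j)\ge\hat t(\rho)]\ge\delta/4\qquad\text{and}\qquad\Pr[\ell(\rho',j)\ge\hat t(\rho)+1]<\delta/2.$$
Hence $\hat t(\rho)$ is valid for $\rho'$. ∎
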